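**Research Article**

Claude

*Autonomous unpublished manuscript*

# The Number of Directions That a Variable-Basis Scheme Must Examine to Approximate a Function of Barron's Class

Functions of Barron's class can be approximated within $\varepsilon$ by networks with $O(\varepsilon^{-2})$ computational units, but this estimate does not count the units that must be tried before good ones are found. The cost of this search is investigated for functions on $[0,1]^d$ that depend on $d'\ge2$ unknown variables. The algorithms considered see the target only through the exact $\mathcal L_2$ loss of one-hidden-layer networks and its derivatives up to a fixed order. They are charged only for the number $n$ of distinct directions of the inner weight vectors that they examine. The minimal worst-case error is shown to have exact order $n^{-1/(d'-1)}/\log n$ for adaptive randomized algorithms and $n^{-1/(d'-1)}$ for deterministic ones. The constants depend on $d'$ and on the order of the derivatives, but not on $d$. The lower bounds require neither noise in the answers nor bounds on the weights, and they carry over to a family of uniformly convex functional optimization problems.

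## 1. Introduction

The Ritz method minimizes a functional over the span of finitely many functions chosen in advance. The extended Ritz method [1] lets these functions vary too, by tuning inner parameters such as the weights of a neural network. Its main theoretical support comes from Barron's theorem [2]: if a function has a bounded first Fourier moment, then $O(\varepsilon^{-2})$ sigmoidal units approximate it within $\varepsilon$, whereas a fixed basis needs $\Omega(\varepsilon^{-d})$ elements in the worst case. Gnecco [3] extended this comparison to functions of $d'$ unknown variables out of $d$, and to uniformly convex functionals with minimizers in such classes.

The comparison in [3] is motivated by computational feasibility. Two of its remarks suggest that the advantage of variable bases could be made constructive: networks are able to identify the relevant variables [3, Remark 2.5], and a greedy algorithm [4] attains the rate for certain functionals [3, Remark 3.1]. However, only the units of the final network are counted. A fixed-basis scheme keeps every function that it examines, while a variable-basis one discards most of them. It is therefore natural to ask whether the results of [3] survive when the discarded units are counted too.

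It is shown here that the exponent $2$ does not survive when $d'\ge4$, even for the least-squares functional with the uniform measure. Suppose that a randomized algorithm accesses this functional only through $T$ exact evaluations, with derivatives up to a fixed order, at networks with $N$ units. To reach the error $\varepsilon$ on the whole class with probability larger than $4/5$, it needs
$$NT=\Omega\Big(\big(\varepsilon\log(1/\varepsilon)\big)^{-(d'-1)}\Big)\tag{1.1}$$
for each fixed $d'\ge2$. In fact, (1.1) bounds the number of distinct directions of the weight vectors examined. When only directions are charged, this order is attained, including the logarithm, and for deterministic algorithms the exact order is $\varepsilon^{-(d'-1)}$. Neither order depends on $d$, so in this model the ability to identify the variables does survive. Proposition 2.3 is the main contribution, and Propositions 3.1 and 3.2 are its consequences.

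The closest earlier results are the lower bounds for gradient-based and statistical-query training of Shamir [5], Song et al. [6], Vempala and Wilmes [7], and Goel et al. [8]. They concern growing dimension and rely on an oracle whose answers are inexact or noisy. The use of a high-frequency plane wave as a hard target appears in [5]. With exact answers, however, the tiny correlation between such a wave and a unit may reveal the wave. The main step below is to hide these correlations by a random perturbation of the target that stays in Barron's class and is drawn before the algorithm starts. The slow convergence results of [9, 10] concern gradient flows and targets outside Barron's class.

Examining a direction amounts to measuring a Radon projection of the target. Functions that are invisible in finitely many projections were studied by Logan [11], and the exponent $1/(d-1)$ is known from Maiorov's work [12] on ridge approximation of Sobolev classes. The deterministic estimate below is close in spirit to these works and serves mainly as a term of comparison. Random projections were analyzed by Alberti et al. [13], who proved upper bounds for wavelet-sparse functions in the plane. The lower bound for adaptive randomized algorithms with exact answers, and the matching logarithmic gain, appear to be new.

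Section 2 defines the model and proves the bounds. Section 3 applies them to training and to functional optimization. Section 4 discusses their scope.

## 2. Bounds on the Number of Directions Examined

The symbols $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ refer to $\mathcal L_2(Q)$, where $Q=[0,1]^d$ carries the Lebesgue measure, and $|\cdot|$ is the Euclidean norm. For $h\in\mathcal L_2(Q)$ we set $\widehat h(\xi)=\int_Qh(x)e^{-i\xi\cdot x}dx$, so that $|\widehat h|\le\|h\|$. We write $A\lesssim B$ if $A\le KB$ for a constant $K$ that depends only on $d'$ and on the integer $r$ introduced below. We write $A\asymp B$ if $A\lesssim B\lesssim A$.

### 2.1. Known Bounds, the Query Model, and the Main Result

Let $\Gamma_{d,C}$ be the set of real functions $g(x)=\int e^{i\omega\cdot x}\widehat F(d\omega)$, where $\widehat F$ is a complex measure whose magnitude $F$ satisfies
$$\int_{\mathbb R^d}\sup_{x\in Q}|\omega\cdot x|\,F(d\omega)\le C.\tag{2.1}$$
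Such functions satisfy $|g(x)-g(0)|\le C$ and $|\nabla g(x)|\le2C$ on $Q$. Let $\Gamma_{d,d',C}$ consist of the elements of $\Gamma_{d,C}$ that depend on at most $d'$ variables. A network with $N$ units is a function
$$f(x)=c_0+\sum_{j=1}^Nc_j\,\sigma(a_j\cdot x+b_j).\tag{2.2}$$

**Theorem 2.1** (see [2, Theorem 1]). *For every sigmoidal $\sigma$, every $g\in\Gamma_{d,C}$, and every $N\ge1$, some network (2.2) satisfies $\|g-f\|\le2C/\sqrt N$.*

**Theorem 2.2** (see [3, Proposition 2.4]). *Let $d$ be a multiple of $d'$ and let $N>(d+1)/2$. The worst-case error of any $N$ fixed basis functions on $\Gamma_{d,d',C}$ is at least*
$$\frac{C}{16\pi e^{\pi-1}d'}\Big(\frac{d}{2d'N}\Big)^{1/d'}.$$

Consider now an algorithm that knows $g$ only through the functional
$$\Phi_g(f)=\|f-g\|^2=\|f\|^2-2\langle f,g\rangle+\|g\|^2,\tag{2.3}$$
evaluated at networks. Fix an integer $r\ge0$. A *query* is a unit vector $a\in\mathbb R^d$, and its answer is the whole family of moments
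$$I_a(g)=\Big(\int_Qg(x)\,x^\alpha(a\cdot x)^m\,dx\Big)_{\|\alpha\|_1\le r,\ m\ge0}.\tag{2.4}$$
By Taylor expansion, knowing $I_a(g)$ is equivalent to knowing $\widehat g$ and its partial derivatives up to order $r$ on the line $\mathbb Ra$.

By density of polynomials, $I_a(g)$ determines $\langle g,x^\alpha\phi(a\cdot x)\rangle$ for $\|\alpha\|_1\le r$ and every $\phi$ such that $\phi(a\cdot x)\in\mathcal L_2(Q)$. Hence $\|g\|$ and the answers in the directions of $a_1,\dots,a_N$ determine $\Phi_g(f)$ for the network (2.2), whatever the activation and the size of the weights. (Any direction can be used when $a_j=0$.) For $\sigma$ of class $\mathcal C^r$, they also determine all derivatives of $\Phi_g(f)$ up to order $r$ with respect to the parameters. For $r\ge1$, they determine the usual gradient formulas for locally Lipschitz activations, such as the ReLU.

A *deterministic $n$-query scheme* receives $\|g\|$, makes $n$ queries, each depending on all previous information, and returns a function $\mathcal A(g)\in\mathcal L_2(Q)$. Its rules are arbitrary Borel maps, and its output need not be a network. In a *randomized* scheme, the rules also depend measurably on a random seed. Let
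$$e_n^{\rm det}=\inf_{\mathcal A}\sup_{g\in\Gamma_{d,d',C}}\|g-\mathcal A(g)\|,\qquad e_n^{\rm ran}=\inf_{\mathcal A}\sup_{g\in\Gamma_{d,d',C}}\mathbb E\,\|g-\mathcal A(g)\|,$$
where the infima are over deterministic and randomized $n$-query schemes, respectively.

**Proposition 2.3.** *For all $d\ge d'\ge2$, $r\ge0$, $C>0$, and $n\ge2$, one has*
$$e_n^{\rm ran}\asymp\frac{C}{n^{1/(d'-1)}\log n},\qquad e_n^{\rm det}\asymp\frac{C}{n^{1/(d'-1)}},\tag{2.5}$$
*with constants that depend only on $d'$ and $r$. Moreover, there is $\gamma=\gamma(d',r)>0$ such that, for every randomized $n$-query scheme, some $g\in\Gamma_{d,d',C}$ satisfies*
$$\mathbb P\Big(\|g-\mathcal A(g)\|\ge\frac{\gamma\,C}{n^{1/(d'-1)}\log n}\Big)\ge\frac15.\tag{2.6}$$

*Remark 2.4.* The upper bounds use only $r=0$. Such a query contains no more information than the values of $\Phi_g$ on all sigmoidal networks with weight vectors parallel to $a$, because dilated sigmoids converge to step functions. Also, without further queries, the output can be replaced by a network with $N$ units that is within $\varepsilon$ of being closest to it. By Theorem 2.1, the error then becomes at most $2\|g-\mathcal A(g)\|+2C/\sqrt N+\varepsilon$.

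The rest of the section proves Proposition 2.3.

### 2.2. Lower Bounds

In this subsection $d=d'$, and the cube is translated so that its center is the origin. This changes neither the magnitude $F$ nor the information carried by (2.4). For real smooth functions $h$ supported in the cube, put
$$[h]=\int(1+\|\xi\|_1)\,|\widehat h(\xi)|\,d\xi,\qquad\|h\|_*^2=K_0\int(1+|\xi|^2)^{d+1}|\widehat h(\xi)|^2d\xi.$$
By Fourier inversion and the Cauchy–Schwarz inequality, $K_0=K_0(d)$ can be chosen so that
$$\|h\|\le[h]\le\|h\|_*,\qquad\text{and}\qquad[h]\le C\ \Longrightarrow\ h\in\Gamma_{d,C}.\tag{2.7}$$

Let $\mathcal H_k$ be the space of real homogeneous polynomials of degree $k$, and let $\nu_k=\binom{k+d-1}{d-1}$ be its dimension. Set $\kappa=\binom{d+r}{d}$, and let $k$ be the smallest even integer with $\nu_k\ge4\kappa n$. Then $k\asymp n^{1/(d-1)}$.

Give the unit sphere $\mathbb S$ its uniform probability measure. By Carathéodory's theorem, there is a probability measure $\lambda$ on $\mathbb S$, with at most $\nu_{2k}+1$ atoms, that gives the same integrals on $\mathcal H_{2k}$. An atom $\theta$ is called *free* for the queries $a_1,\dots,a_n$ if some $p\in\mathcal H_k$ satisfies
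$$\sup_{\mathbb S}|p|\le1,\qquad p(\theta)\ge\tfrac12,\qquad\partial^\alpha p(a_j)=0\quad(\|\alpha\|_1\le r,\ j\le n).\tag{2.8}$$
By homogeneity, these derivatives vanish on the whole lines $\mathbb Ra_j$.

**Lemma 2.5.** *For any $n$ queries, the free atoms have $\lambda$-measure at least $1/2$.*

*Proof.* The last condition in (2.8) defines a subspace $W\subset\mathcal H_k$ of codimension at most $\kappa n\le\nu_k/4$. Let $\mathcal K$ be its reproducing kernel in $\mathcal L_2(\mathbb S)$. By rotation invariance, the kernel of $\mathcal H_k$ equals $\nu_k$ on the diagonal, so $\mathcal K(\theta,\theta)\le\nu_k$ on $\mathbb S$.

The function $\theta\mapsto\mathcal K(\theta,\theta)$ belongs to $\mathcal H_{2k}$, so its $\lambda$-integral is $\dim W\ge3\nu_k/4$. Markov's inequality, applied to $\nu_k-\mathcal K(\theta,\theta)$, gives $\mathcal K(\theta,\theta)\ge\nu_k/2$ on a set of $\lambda$-measure at least $1/2$. For such $\theta$, the polynomial $p=\mathcal K(\cdot,\theta)/\nu_k$ satisfies (2.8), by the Cauchy–Schwarz inequality. □

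For $p\in\mathcal H_k$ and $M>0$, define the real even function
$$q_{p,M}(\xi)=p(\xi)\Big(\frac{\sin(\pi|\xi|/2M)}{|\xi|}\Big)^k=p\Big(\frac{\xi}{|\xi|}\Big)\sin^k\Big(\frac{\pi|\xi|}{2M}\Big).\tag{2.9}$$
It extends to an entire function of $\xi\in\mathbb C^d$. Since $|\mathrm{Im}\sqrt{\xi\cdot\xi}|\le|\mathrm{Im}\,\xi|$, the extension is bounded by a polynomial in $|\xi|$ times $\exp(\pi k|\mathrm{Im}\,\xi|/2M)$. Two classical facts follow.

First, by the Paley–Wiener–Schwartz theorem [14, Theorem 7.3.1], $q_{p,M}$ is the Fourier transform of a distribution supported in the ball of radius $\pi k/2M$. So multiplying $\widehat h$ by $q_{p,M}$ enlarges the radius of the support of $h$ by at most $\pi k/2M$. Second, Bernstein's inequality [15, Theorem 11.1.2], applied on lines, gives $|\nabla q_{p,M}|\le(\pi k/2M)\sup_{\mathbb S}|p|$.

The hard targets are windowed plane waves, with a window obtained by repeated convolution as in [14, Section 1.3]. Fix a smooth radial probability density $\chi$ supported in the ball of radius $1/16$. Choose $\rho\ge1$ such that $|\widehat\chi(\xi)|\le1/e$ for $|\xi|\ge\rho$. For an integer $L\ge1$, define
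$$M=128\pi\rho kL,\qquad\widehat w(\xi)=\widehat\chi(\xi)\,\widehat\chi(\xi/L)^L,\qquad\psi_\theta(x)=w(x)\cos(M\theta\cdot x).$$
Then $w$ is a radial probability density supported in the ball of radius $1/8$, and
$$|\widehat w|\le|\widehat\chi|,\qquad|\widehat w(\xi)|\le e^{-L}|\widehat\chi(\xi)|\quad\text{for }|\xi|\ge\rho L.\tag{2.10}$$
Since $\widehat\psi_\theta(\xi)=\frac12(\widehat w(\xi-M\theta)+\widehat w(\xi+M\theta))$, there is $K_1=K_1(d)\ge1$ such that
$$\tfrac14\le\widehat\psi_\theta(M\theta)\le\|\psi_\theta\|\le\sup\chi,\qquad[\psi_\theta]\le K_1M.\tag{2.11}$$
The norm $\|\psi_\theta\|$ does not depend on $\theta$.

The next lemma shows that, for free $\theta$, the wave $\psi_\theta$ gives exactly the same answers as a function that is exponentially small in $L$.

**Lemma 2.6.** *There are a number $0<\zeta\lesssim M^{d+1}e^{-L}$ and a linear space $\mathcal E$ of dimension $D\lesssim M^{2d}$, both independent of the queries, with the following properties. The space $\mathcal E$ consists of real smooth functions supported in the ball of radius $1/4$, and it contains $\psi_\theta$ for every atom $\theta$. If $\theta$ is free for $a_1,\dots,a_n$, then*

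(i) *there is a real smooth $h$, supported in the cube, with $[h]\le K_1M$, $\|h\|\ge1/8$, and $I_{a_j}(h)=0$ for all $j$;*

(ii) *there is $z\in\mathcal E$ with $\|z\|_*\le\zeta$ and $I_{a_j}(z)=I_{a_j}(\psi_\theta)$ for all $j$.*

*Proof.* Let $\mathcal E$ be spanned by the functions with Fourier transforms
$$P(\xi)\Big(\frac{\sin(\pi|\xi|/2M)}{|\xi|}\Big)^{2km}\widehat\psi_\theta(\xi),\qquad P\in\mathcal H_{2km},\quad0\le m\le16L,\quad\theta\text{ an atom}.$$
Their supports have radius at most $1/8+32L\cdot\pi k/2M\le1/4$. The degrees $2km$ are at most $M$, and there are $\lesssim M^d$ atoms, so $D\lesssim M^{2d}$.

Let $p$ satisfy (2.8), and put $q=q_{p,M}$. Then $|q|\le1$ and $q(\pm M\theta)\ge1/2$. Moreover, $q$ vanishes on each line $\mathbb Ra_j$ together with its derivatives up to order $r$. By (2.11), the choice $\widehat h=q\widehat\psi_\theta$ proves (i).

For (ii), set
$$R=(1-q^2)^{16L},\qquad\widehat z=R\,\widehat\psi_\theta.$$
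Expanding $R$ shows that $z\in\mathcal E$. It also shows that $1-R$ is $q$ times a smooth function, whence $I_{a_j}(\psi_\theta-z)=0$.

Since $|\nabla q|\le1/(256\rho L)$, one has $q\ge1/4$, and therefore $R\le e^{-L}$, on the balls of radius $\rho L$ centered at $\pm M\theta$. Everywhere, $0\le R\le1$. Together with (2.10), this gives
$$|\widehat z(\xi)|\le\tfrac12e^{-L}\big(|\widehat\chi(\xi-M\theta)|+|\widehat\chi(\xi+M\theta)|\big)\qquad(\xi\in\mathbb R^d).$$
As $\widehat\chi$ decreases rapidly, $\|z\|_*\lesssim M^{d+1}e^{-L}$. □

*Proof of the deterministic lower bound for $d=d'$.* Take $L=1$ and $\varepsilon=C/(8K_1M)$. Give the scheme the norm $\varepsilon$ and answer every query by zero. Let $h$ be given by Lemmas 2.5 and 2.6(i) for the resulting queries. Both functions $\pm\varepsilon h/\|h\|$ lie in $\Gamma_{d,C}$ and are consistent with this information. On one of them the error is at least $\varepsilon\asymp Cn^{-1/(d-1)}$. □

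Against a randomized scheme, the target cannot be chosen after the queries. Following the classical method of Bakhvalov, used with Gaussian measures by Heinrich [16], we draw it at random. The following standard fact is needed.

**Lemma 2.7.** *In a $D$-dimensional Euclidean space with inner product $(\cdot,\cdot)$, let $e_1,e_2(y_1),\dots,e_D(y_1,\dots,y_{D-1})$ be Borel maps that form an orthonormal basis for every $y\in\mathbb R^D$. Let $X$ have a rotation-invariant law, and define recursively $y_j=(X,e_j(y_1,\dots,y_{j-1}))$. Then $(y_1,\dots,y_D)$ has the same law as the coordinates of $X$ in a fixed orthonormal basis.*

*Proof.* Choose the fixed basis to begin with $e_1$. Given $y_1$, the component of $X$ orthogonal to $e_1$ has a rotation-invariant law in $e_1^\perp$. The claim follows by induction on $D$. □

Suppose that a deterministic scheme does not use the norm and that its input ranges over a finite-dimensional Euclidean space of functions. Then it defines such an *adaptive basis*. Namely, for each query, apply the Gram–Schmidt process to the vectors that represent the functionals (2.4), after the vectors already obtained. Complete the basis after the last query.

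The queries and the output are then determined by $y_1,\dots,y_\tau$, where $\tau$ is a stopping time. The space $V=\mathrm{span}(e_1,\dots,e_\tau)$ is the orthogonal complement of $\bigcap_j\ker I_{a_j}$.

*Proof of (2.6) for $d=d'$.* A scheme may ignore queries, so it suffices to treat large $n$. Take
$$L=\lceil(7d+4)\log k\rceil,\qquad\text{so that}\qquad M\asymp n^{1/(d-1)}\log n.$$
By rescaling, assume that $C=2K_1M$. It is enough to find $g\in\Gamma_{d,C}$ for which the error is at least $1/8$ with probability at least $1/5$. All terms $o(1)$ below are uniform over schemes.

*Step 1 (schemes that do not use the norm).* Equip $\mathcal E$ with the Euclidean norm
$$|x|_{\mathcal E}=\frac{\|x\|_*}{100\sqrt D\,\zeta},$$
and denote its inner product by $(\cdot,\cdot)$. Let $Z$ be a standard Gaussian vector of this space. Then
$$\big(\mathbb E\|Z\|_*^2\big)^{1/2}=100D\zeta\lesssim M^{3d+1}e^{-L}\lesssim(\log k)^{3d+1}k^{-4d-3}.\tag{2.12}$$
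Let $s$ be a uniform random sign and let $\theta$ have law $\lambda$, with $s,\theta,Z$ independent. Put $g_1=s\psi_\theta+Z$. We claim that the output $f$ of any $n$-query scheme that is run on $g_1$ and does not use the norm satisfies
$$\mathbb P\big(s\langle f,\psi_\theta\rangle\le0\big)\ge0.24.\tag{2.13}$$

By conditioning on the seed, assume that the scheme is deterministic, and consider its adaptive basis of $\mathcal E$. For $u\in\mathcal E$, let $\mathbb P_u$ be the law of $u+Z$. Its density with respect to $\mathbb P_0$ is
$$\prod_{j=1}^D\exp\big(u_jy_j-\tfrac12u_j^2\big),\qquad u_j=(u,e_j).$$
Under $\mathbb P_0$, the $y_j$ are independent standard Gaussian variables by Lemma 2.7, and $u_j$ depends only on $y_1,\dots,y_{j-1}$. So the partial products form a martingale. By optional stopping, every event $A$ determined at time $\tau$ satisfies
$$\mathbb P_u(A)=\int_A\exp\big((P_Vu,x)-\tfrac12|P_Vu|_{\mathcal E}^2\big)\,\mathbb P_0(dx),\tag{2.14}$$
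where $P_V$ is the orthogonal projection of $\mathcal E$ onto $V=V(x)$.

For each atom $\theta$, consider the events
$$A_\theta=\Big\{|P_V\psi_\theta|_{\mathcal E}\le\frac1{100\sqrt D}\Big\},\qquad B_\theta=\{\langle f,\psi_\theta\rangle\le0\},$$
both determined at time $\tau$. If $\theta$ is free for the queries made, then Lemma 2.6(ii) gives $P_V\psi_\theta=P_Vz$, so $A_\theta$ occurs. Lemma 2.5 therefore yields $\int\mathbb P_0(A_\theta)\lambda(d\theta)\ge1/2$.

On $A_\theta$, for $u=\pm\psi_\theta$, the integrand in (2.14) is at least $1-|x|_{\mathcal E}/(100\sqrt D)-10^{-4}$. Since $\mathbb E|Z|_{\mathcal E}\le\sqrt D$, we get
$$\mathbb P_{\psi_\theta}(A_\theta\cap B_\theta)+\mathbb P_{-\psi_\theta}(A_\theta\setminus B_\theta)\ge\mathbb P_0(A_\theta)-0.02.$$
Dividing by two and integrating over $\theta$ proves (2.13).

*Step 2 (a second perturbation).* The exact norm of $g_1$ might still reveal information, so it must be hidden too. Let $M'=8\pi k$, and for $p\in\mathcal H_k$ define $v_p$ by
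$$\widehat v_p(\xi)=q_{p,M'}(\xi)\,\widehat\chi(\xi/M').$$
It is supported in the ball of radius $1/8$. On the shell $\big||\xi|-M'\big|\le1$, both $\sin^k(\pi|\xi|/2M')$ and $\widehat\chi(\xi/M')$ are at least $1/2$. Plancherel's theorem and polar coordinates give
$$\|p\|_{\mathcal L_2(\mathbb S)}\lesssim\|v_p\|,\qquad[v_p]\lesssim k^{d+1}\|p\|_{\mathcal L_2(\mathbb S)}.$$

Let $\mathcal E'$ be the space of the translates of the functions $v_p$ by $(3/8,0,\dots,0)$, with the norm $\|\cdot\|$. It has dimension $\nu_k$. Its elements are supported in the cube, and they are orthogonal to $\mathcal E$ in $\mathcal L_2$ because the supports do not overlap. Each map $I_a$ has rank at most $\kappa$ on $\mathcal E'$, since it vanishes when $\partial^\alpha p(a)=0$ for all $\|\alpha\|_1\le r$.

Let $\beta=k^{-2d-1}$, and let $Z'$ be $\beta$ times a standard Gaussian vector of $\mathcal E'$, independent of $s,\theta,Z$. Then
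$$\mathbb E\big([Z']\big)\lesssim k^{d+1}\beta\sqrt{\nu_k}=o(1).\tag{2.15}$$
The final target is $g=g_1+Z'$, for which $\|g\|^2=\|g_1\|^2+\|Z'\|^2$.

*Step 3 (arbitrary schemes).* Compare the true run of a scheme on $g$ with a modified run. In the latter, the queries are still answered by $I_a(g)$, but the squared norm is reported as $\|\psi_\theta\|^2+\|Z'\|^2$. The modified run is itself a randomized scheme for $g_1$ that does not use the norm, because it can generate $Z'$ on its own and $\|\psi_\theta\|$ is a known constant. So it satisfies (2.13).

Fix $s,\theta,Z$ and the seed. Each reported squared norm $t$ determines, measurably, an adaptive basis of $\mathcal E'$. In both runs, the output is the same function of $t$ and of the first $\kappa n$ adaptive coordinates $y_1,\dots,y_{\kappa n}$ of $Z'$. Here $t=t_0+\|Z'\|^2$, with $t_0=\|g_1\|^2$ in the true run and $t_0=\|\psi_\theta\|^2$ in the modified one.

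Apply Lemma 2.7 conditionally on $\|Z'\|$. It shows that $(t,y_1,\dots,y_{\kappa n})$ has the law of
$$\big(t_0+\beta^2|G|^2,\ \beta G_1,\dots,\beta G_{\kappa n}\big),$$
where $G$ is standard Gaussian in $\mathbb R^{\nu_k}$. Given $G_1,\dots,G_{\kappa n}$, the variable $|G|^2$ is a translate of a chi-square variable with $\nu_k-\kappa n\ge3$ degrees of freedom. Its density is unimodal and at most $1/2$, so a translation by $u$ changes its law by at most $|u|/2$ in total variation. The laws of the two outputs thus differ in total variation by at most
$$\frac{\big|\|g_1\|^2-\|\psi_\theta\|^2\big|}{2\beta^2}\lesssim k^{4d+2}\big(\|Z\|_*+\|Z\|_*^2\big).$$
By (2.12), the expectation of this quantity is $o(1)$.

Hence, in the true run, $s\langle f,\psi_\theta\rangle\le0$ with probability at least $0.24-o(1)$. On this event, $\|f-s\psi_\theta\|\ge\|\psi_\theta\|\ge1/4$. By (2.7), (2.12), and (2.15), one also has $[Z]+[Z']\le1/8$ with probability $1-o(1)$. When both events occur, $[g]\le2K_1M=C$ and $\|f-g\|\ge1/8$. For large $n$ this has probability at least $1/5$, and Fubini's theorem provides the required $g\in\Gamma_{d,C}$. □

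### 2.3. Upper Bounds

One query gives the mean of $g$, which approximates $g$ within $C$. So it suffices to treat large $n$. Let $\Pi_J$ be the orthogonal projection of $\mathcal L_2([0,1]^d)$ onto the polynomials of total degree at most $J$. The first lemma holds for all $d\ge d'$.

**Lemma 2.8.** *For every $J\ge1$ there are $2\binom{J+d'-1}{d'-1}$ fixed queries that determine $\Pi_Jg$ for all $g\in\Gamma_{d,d',C}$. Moreover, $\|g-\Pi_Jg\|\lesssim C/J$.*

*Proof.* The estimate is Jackson's theorem for Lipschitz functions of $d'$ variables. Expansion in the product Legendre polynomials $P_\alpha$ shows that $\Pi_Jg$ involves only variables on which $g$ depends. Also, $g$ and $\Pi_Jg$ have the same moments up to degree $J$.

Let $u=\sum u_\alpha P_\alpha\ne0$ be the difference of two polynomials of degree at most $J$ that depend on sets $S$ and $S'$ of $d'$ variables. Let $m$ be the least value of $\|\alpha\|_1$ with $u_\alpha\ne0$. Then
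$$\int_Qu(x)(a\cdot x)^mdx=\sum_{\|\alpha\|_1=m}u_\alpha\frac{m!}{\alpha!}\langle P_\alpha,x^\alpha\rangle\,a^\alpha.$$
This is a nonzero polynomial in $a$. It lies in the span of the monomials of degree $m$ supported in $S$ or in $S'$, which has dimension at most $n_0=2\binom{J+d'-1}{d'-1}$.

A nonzero homogeneous polynomial vanishes only on a null subset of $\mathbb S$. So, for almost every choice of $n_0$ unit vectors, no nonzero element of this span vanishes at all of them. There are finitely many triples $(m,S,S')$, so one choice works for all. □

Taking $J\asymp n^{1/(d'-1)}$ proves the deterministic upper bound in (2.5).

For the rest of this subsection, $d=d'$. The randomized scheme first locates the large Fourier coefficients and then measures them, as in sparse Fourier algorithms [17]. The logarithmic gain arises because a large coefficient can be detected from a line that passes at a distance of order $\log n$ from its frequency.

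Let $\varphi_l$, $l\in\{0,1,\dots\}^d$, be the orthonormal basis obtained by normalizing $\prod_j\cos(\pi l_jx_j)$, and write $g_l=\langle g,\varphi_l\rangle$. Each $\varphi_l$ is a combination of the exponentials with frequencies in
$$\Lambda_l=\{\pi(\pm l_1,\dots,\pm l_d)\},$$
and the absolute values of the coefficients sum to at most $2^{d/2}$.

**Lemma 2.9.** *For $g\in\Gamma_{d,C}$, one has*
$$\Big(\sum_l|l|^2g_l^2\Big)^{1/2}\le\Big(\sum_l|l|^{3/2}|g_l|^{3/2}\Big)^{2/3}\lesssim C.$$

*Proof.* Only the second inequality needs proof. Integration by parts shows that $-\pi l_jg_l$ is the inner product of $\partial_jg$ with the function obtained from $\varphi_l$ by changing its $j$th cosine into a sine. By (2.1), $\partial_jg$ is an integral of exponentials against a measure of total variation at most $C$.

The integrals of $e^{itx}\cos(\pi mx)$ and $e^{itx}\sin(\pi mx)$ over $[0,1]$ are $O\big((1+|\pi m-|t||)^{-1}\big)$. Their $\ell_{3/2}$-norms in $m$ are therefore bounded uniformly in $t$. Minkowski's inequality gives $\|(l_jg_l)_l\|_{\ell_{3/2}}\lesssim C$, and it remains to sum over $j$. □

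The use of Remez's inequality in the next lemma follows Kovrijkine [18].

**Lemma 2.10.** *Let $\|h\|\le B$, let $L\ge1$ be an integer, and put*
$$\Delta=\frac{L}{64e\sqrt d},\qquad U=\{\xi:|\widehat h(\xi)|>64^{-L}B\}.$$

(i) *The set $U$ can be covered by $\lesssim64^{(d+2)L}$ unit balls.*

(ii) *If $|\widehat h(\xi_0)|>2\cdot8^{-L}B$, then $U$ occupies at least a fraction $2^{-d}$ of the ball with center $\xi_0$ and radius $\Delta$.*

*Proof.* Every derivative of $\widehat h$ of order $m$ along a unit vector is bounded by $d^{m/2}B$.

(i) On the ball of radius $64^{-L}/(2\sqrt d)$ around any point of $U$, one has $|\widehat h|\ge64^{-L}B/2$. Since $\int|\widehat h|^2\le(2\pi)^dB^2$, a $1$-separated subset of $U$ has $\lesssim64^{(d+2)L}$ points. A maximal one gives the cover.

(ii) Fix a unit vector $v$, and let $P$ be the Taylor polynomial of degree $L-1$ of $t\mapsto\widehat h(\xi_0+tv)$ at $0$. On $[0,\Delta]$, the remainder is at most $B(\sqrt d\,\Delta)^L/L!\le64^{-L}B$.

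Remez's inequality [19, Section 5.1] implies that $\sup_I|P|\le(4|I|/|E|)^{\deg P}\sup_E|P|$ for every measurable subset $E$ of an interval $I$. It extends to complex coefficients by taking real parts of unimodular multiples. If $E=\{t\in[0,\Delta]:\xi_0+tv\notin U\}$ had measure at least $\Delta/2$, it would give
$$|\widehat h(\xi_0)|=|P(0)|\le8^L\cdot2\cdot64^{-L}B,$$
contrary to the assumption. So $U$ contains at least half of every radius of the ball, and polar coordinates prove (ii). □

*Proof of the randomized upper bound for $d=d'$.* Let $k$ now be any large integer, and put
$$L=\Big\lfloor\frac{\log k}{2(d+2)\log64}\Big\rfloor.$$
The scheme has three stages.

*Stage 1.* Use Lemma 2.8 with $J=\lceil e^2\pi\sqrt d\,k\rceil$, and set
$$f_1=\sum_{|l|\le k}\langle\Pi_Jg,\varphi_l\rangle\varphi_l,\qquad h=g-f_1.$$
For $|l|\le k$, Taylor's formula gives $\|\varphi_l-\Pi_J\varphi_l\|\le2^{d/2}e^{-J}$. Hence $|h_l|=|\langle g-\Pi_Jg,\varphi_l-\Pi_J\varphi_l\rangle|\lesssim Ce^{-k}$. For $|l|>k$, one has $h_l=g_l$. By Lemma 2.9, $\|h\|\le B:=K_2C/k$ for some $K_2=K_2(d)$. Define $\Delta$ and $U$ as in Lemma 2.10, so that $\Delta\asymp\log k$. Since $f_1$ is known, each further query $a$ reveals $\widehat h$ on $\mathbb Ra$.

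*Stage 2.* Query $k^{d-1}$ independent uniform directions. *Flag* an index $l$ with $|l|>k$ if one of these lines contains a point of $U$ at distance less than $\Delta$ from $\Lambda_l$.

*Stage 3.* For each flagged $l$, query the directions of the points of $\Lambda_l$. This gives $h_l$ exactly. Return $f=f_1+\sum_{l\text{ flagged}}h_l\varphi_l$.

By Lemma 2.10(i), the number of flagged indices is always $\lesssim\sqrt k\,(1+\Delta)^d\lesssim k$. So the scheme makes $\lesssim k^{d-1}$ queries. Its error satisfies
$$\|g-f\|^2=\sum_{|l|\le k}h_l^2+\sum_{|l|>k,\ l\text{ not flagged}}g_l^2.\tag{2.16}$$
The first sum is $\lesssim C^2k^de^{-2k}$. Put $\delta=2^{1+d/2}8^{-L}B$. By Lemma 2.9, the terms of the second sum with $|g_l|\le\delta$ contribute at most
$$\delta^{1/2}\sum_{|l|>k}|g_l|^{3/2}\lesssim8^{-L/2}\frac{C^2}{k^2}\lesssim\frac{C^2}{(k\log k)^2}.$$

Suppose instead that $|l|>k$ and $|g_l|>\delta$. Then some $\xi_0\in\Lambda_l$ satisfies the assumption of Lemma 2.10(ii). The part of $U$ within distance $\Delta$ of $\xi_0$ has volume $\gtrsim\Delta^d$. It lies in a spherical shell of thickness $2\Delta$ and outer radius at most $2\pi|l|$. So the directions of its points have probability $\gtrsim(\Delta/|l|)^{d-1}$. For some $c_d>0$, it follows that
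$$\mathbb P(l\text{ is not flagged})\le\exp\Big(-c_d\Big(\frac{k\Delta}{|l|}\Big)^{d-1}\Big)\lesssim\frac{|l|^2}{(k\Delta)^2}.$$
By Lemma 2.9, the expected contribution of these indices to (2.16) is $\lesssim C^2/(k\Delta)^2$.

Altogether, $\mathbb E\|g-f\|^2\lesssim C^2/(k\log k)^2$. It remains to choose $k\asymp n^{1/(d-1)}$ so that at most $n$ queries are made. □

### 2.4. Functions of $d'$ Unknown Variables

*End of the proof of Proposition 2.3.* Let $d>d'$. For the lower bounds, write $x=(x',x'')$ with $x'\in[0,1]^{d'}$, and consider the targets $g(x)=\widetilde g(x')$ with $\widetilde g\in\Gamma_{d',C}$. Then $\|g\|=\|\widetilde g\|$. By the binomial formula, the answer to a query $a=(a',a'')$ about $g$ is determined by one query about $\widetilde g$, in the direction of $a'$ (any direction if $a'=0$). Averaging the output over $x''$ does not increase the error. So the bounds of Section 2.2 apply, and (2.6) implies the lower bound on $e_n^{\rm ran}$.

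The deterministic upper bound has already been proved. For the randomized one, we show that a single uniform random query $a$ almost surely identifies the variables on which $g$ depends in $Q$.

By Fourier series in $x_j$, the function $g$ is independent of $x_j$ on $Q$ if and only if $\widehat g$ vanishes on all the hyperplanes $\{\xi_j=2\pi m\}$, $m\in\mathbb Z\setminus\{0\}$. If $\widehat g$ does not vanish identically on one of them, then by analyticity it is nonzero almost everywhere on it. The line $\mathbb Ra$ meets this hyperplane at a point with an absolutely continuous law. Thus, almost surely, $g$ is independent of $x_j$ if and only if $\widehat g(2\pi ma/a_j)=0$ for all $m\ne0$, where $a_j$ here denotes the $j$th component of $a$.

Complete the variables found to a set of cardinality $d'$. Setting the other variables to zero gives a function of $\Gamma_{d',C}$, to which the scheme of Section 2.3 is applied. □

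## 3. Application to Training and to Functional Optimization

### 3.1. The Cost of Training a Network

An *$(N,T)$-algorithm* for a functional is a possibly randomized algorithm that accesses it only through at most $T$ exact evaluations at networks with at most $N$ units. Each evaluation may include the derivatives up to order $r$ with respect to the parameters, as described in Section 2.1. All other computation is free. Examples are gradient descent with random initialization, injected noise or restarts ($r=1$), and Newton's method ($r=2$).

**Proposition 3.1.** *Let $d\ge d'\ge2$, $N,T\ge1$, and $0<\varepsilon\le C/2$. Suppose that, for every $g\in\Gamma_{d,d',C}$, an $(N,T)$-algorithm for $\Phi_g$ returns $f$ with $\|f-g\|\le\varepsilon$ with probability larger than $4/5$. Then*
$$NT\gtrsim\Big(\frac{C}{\varepsilon\log(C/\varepsilon)}\Big)^{d'-1}.\tag{3.1}$$
*If the algorithm is deterministic, then $NT\gtrsim(C/\varepsilon)^{d'-1}$.*

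*Proof.* The algorithm is an $n$-query scheme with $n=\max\{2,NT\}$. By (2.6), $n^{1/(d'-1)}\log n\ge\gamma C/\varepsilon$. If $n\ge(C/\varepsilon)^{d'-1}$, then (3.1) is immediate. Otherwise $\log n\le(d'-1)\log(C/\varepsilon)$, and (3.1) follows again. The deterministic statement follows from (2.5). □

The same bounds hold for errors in the supnorm, which dominates $\|\cdot\|$. Since only distinct directions are counted, the argument also constrains greedy algorithms implemented through such evaluations. For fixed $C$, if one of them takes $O(\varepsilon^{-2})$ steps, then its budget of new directions per step must be *at least* of order $\varepsilon^{-(d'-3)}/\log^{d'-1}(1/\varepsilon)$.

### 3.2. Uniformly Convex Functionals

In [3, Proposition 3.2], the optimization error $O(K_\Phi C/\sqrt N)$ is obtained for Lipschitz functionals with modulus of convexity $ct^2/2$. Lipschitz continuity has to be understood on bounded sets, since such functionals grow quadratically. For $K_\Phi,c>0$ and $g\in\Gamma_{d,d',C}$, consider
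$$\Psi_g(f)=K_\Phi\|f-g\|+\frac c2\|f-g\|^2.$$
This functional has that modulus of convexity and has the minimizer $g$. It is $2K_\Phi$-Lipschitz on the ball of radius $K_\Phi/c$ around $g$. Its derivatives are supplied only at networks $f\ne g$.

**Proposition 3.2.** *Let $d\ge d'\ge2$. Then the following hold.*

(i) *For every $g\in\Gamma_{d,d',C}$, every sigmoidal $\sigma$, and every $N\ge(2cC/K_\Phi)^2$, some network $f$ with $N$ units satisfies $\Psi_g(f)-\Psi_g(g)\le3K_\Phi C/\sqrt N$.*

(ii) *For every $(N,T)$-algorithm with $NT\ge2$, there is $g\in\Gamma_{d,d',C}$ such that, with probability at least $1/5$, its output $f$ for $\Psi_g$ satisfies*
$$\Psi_g(f)-\Psi_g(g)\ge\frac{\gamma K_\Phi C}{(NT)^{1/(d'-1)}\log(NT)}.$$

*Proof.* (i) Theorem 2.1 gives $\|f-g\|\le2C/\sqrt N\le K_\Phi/c$. Then $\Psi_g(f)\le\frac32K_\Phi\|f-g\|$, and $\Psi_g(g)=0$.

(ii) One has $\Psi_g=K_\Phi\sqrt{\Phi_g}+(c/2)\Phi_g$. By the chain rule, the information obtained from $\Psi_g$ can be computed from the corresponding information about $\Phi_g$. So the algorithm is an $NT$-query scheme, and (2.6) applies. □

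## 4. Discussion

The two advantages of variable bases described in [3] behave differently once the search is charged. The advantage with respect to $d$ persists in the query model: the size of a fixed basis grows with $d$ by Theorem 2.2, whereas the orders in (2.5) do not depend on it. The dimension-free exponent of $\varepsilon$ does not persist. For deterministic schemes, the directions of Lemma 2.8, which are fixed in advance, are already optimal in order. Adaptation and randomization together reduce the error by exactly a factor of order $\log n$.

The obstruction comes from observing the target through one-hidden-layer networks. The hard targets of Section 2.2 have a bounded Fourier moment with weight $1+|\omega|$. Such functions can be recovered from $n$ point values with $\mathcal L_2$ error of order $n^{-1/2-1/d'}$, up to logarithmic factors [20]. Accordingly, the lower bounds do not apply to algorithms that see individual samples. They also do not cover evaluations at deeper networks, or continuous-time flows, which visit infinitely many directions.

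Two questions remain open. The dependence of the constants on $d'$ has not been determined, so the results describe high accuracy for fixed $d'$. Moreover, the upper bounds use exact arithmetic and unlimited information in each direction. Thus (3.1) is sharp for the number of directions, while for the product $NT$ it is proved only as a lower bound.
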